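# A Likelihood-Ratio Proof of the Finite-Horizon Indirect NRDF Formula for Partially Observable Gauss-Markov Processes with MSE Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Stavrou–Skoglund characterization of the indirect nonanticipative rate distortion function (NRDF). The setting is a time-varying, zero-mean, partially observable Gauss-Markov process over a finite horizon, with mean squared error (MSE) distortion. The proof rests on a product of Gaussian density ratios whose mean under the source is one for every fixed sequence of estimates. One application of Jensen's inequality to this product gives the converse for all causal test channels, Gaussian or not. The same product is the density of the optimal joint law, which gives achievability and the reduced-dimension realization. No rank condition is placed on the system matrices or the noise covariances.

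## I. Introduction

The NRDF goes back to Gorbunov and Pinsker [1], and entered networked control through Tatikonda *et al.* [2]. It bounds from below the rate of any code that reproduces a source without delay.

For fully observable vector Gauss-Markov sources, Tanaka *et al.* [3] reduced the NRDF to a log-determinant program. They replace an arbitrary test channel by a linear Gaussian one, and then by a memoryless sensor followed by a Kalman filter (KF). Explicit optimal test channels were developed by Stavrou *et al.* [4] and Charalambous *et al.* [5]. Sabag *et al.* [6], working with side information, proved Gaussian optimality by regrouping differential entropies and applying maximum-entropy bounds.

Partial observations were treated by Tanaka [7] and Tanaka *et al.* [8], who pass the observations through a KF and show that it is causally invertible. Stavrou and Skoglund [9, Theorem 1] stated the finite-horizon characterization under a hard MSE constraint, together with an optimal realization. This is the theorem that we reprove. Recently, Li and Kim [10] showed that linear policies suffice with partial observations and side information. They allow singular noise covariances and argue by comparison with a Gaussian version of the joint law.

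The proof in [9] has five stages:

1. restriction to jointly Gaussian laws;
2. a sufficient-statistic lemma, which requires observation matrices of full row rank;
3. a structural theorem, obtained in [4] by dynamic programming;
4. a parametrization of Gaussian test channels, analyzed with a second KF;
5. a separate treatment of singular output innovations.

None of these stages is needed below.

### A. Contributions

For the finite-horizon Gaussian model of Section II with MSE distortion, we obtain the following.

**(R1)** We exhibit a likelihood ratio with unit mean and verify this by a short induction (Lemma 2).

**(R2)** We derive from it the converse, the optimal realization and its dimension reduction, and hence [9, Theorem 1] without its rank assumptions (Theorem 1 and Remark 1).

*Comparison to prior art.* The formula and the realization are known, and our contribution is the proof. The arguments of [3], [6], [8]–[10] narrow the class of test channels in steps and then evaluate what remains with a KF. We bound each test channel as it stands.

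The shortest earlier converse known to us, and the closest to ours, is [6, Sec. V-A]. It involves the differential entropy of the driving noise. For the filtered source considered here, that entropy is $-\infty$ whenever there are fewer observations than states. Our proof uses no differential entropy, and the identity behind its converse also proves achievability. Remark 2 describes the connection.

Several ingredients are classical. Lemma 1 combines the innovations representation [11] with the distortion decomposition of Wolf and Ziv [12], as in [7]–[9]. Our use of Jensen's inequality is the elementary half of the Donsker–Varadhan formula [13]. Lower bounds obtained from functions of mean at most one are the standard dual method of rate distortion theory [14], [15]. Identity (15) is Bayes' rule for the Gaussian backward channel [16, Sec. 10.3.2]. We have not found in earlier work the explicit ratio (7) used to prove both directions.

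**Notation.** Random vectors are bold, $\mathbf x^t=(\mathbf x_0,\dots,\mathbf x_t)$, and $t$ ranges over $\{0,\dots,n\}$. Vectors and matrices with index $-1$ are zero, and histories ending at $-1$ are empty. We write $\preceq$ for the semidefinite order and $M^\dagger$ for the pseudo-inverse. Logarithms are natural, and $\inf\emptyset=+\infty$. Mutual information is the relative entropy of the joint law with respect to the product of its marginals.

## II. Problem statement

The hidden state $\mathbf x_t\in\mathbb R^p$ and the observation $\mathbf z_t\in\mathbb R^m$ satisfy

$$
\mathbf x_{t+1}=A_t\mathbf x_t+\mathbf w_t,\qquad \mathbf z_t=C_t\mathbf x_t+\mathbf n_t. \tag{1}
$$

The vectors $\mathbf x_0$, $\mathbf w_t$, $\mathbf n_t$ are mutually independent, zero-mean and Gaussian, with possibly singular covariances. The matrices $A_t$ and $C_t$ are deterministic and otherwise arbitrary.

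A *test channel* is a sequence of stochastic kernels $\mathbf P(dy_t|y^{t-1},z^t)$ on $\mathbb R^p$. It induces the joint law

$$
\mathbf P(dx^n,dz^n)\prod_{t=0}^n\mathbf P(dy_t|y^{t-1},z^t). \tag{2}
$$

**Definition 1** (Indirect NRDF). For $0\le D<\infty$, let

$$
R(D)\triangleq\inf\Big\{I(\mathbf z^n;\mathbf y^n):\ \frac1{n+1}\sum_{t=0}^n\mathbb E\|\mathbf x_t-\mathbf y_t\|^2\le D\Big\}, \tag{3}
$$

where the infimum is over all test channels.

## III. The filtered source and a likelihood ratio

Put

$$
\boldsymbol\xi_t\triangleq\mathbb E\{\mathbf x_t|\mathbf z^t\},\qquad
\mathbf e_t\triangleq\boldsymbol\xi_t-A_{t-1}\boldsymbol\xi_{t-1},\qquad
Q_t\triangleq\operatorname{Cov}(\mathbf e_t).
$$

Let $D_t^{\min}\triangleq\mathbb E\|\mathbf x_t-\boldsymbol\xi_t\|^2$, and let $D^{\min}$ be the average of these $n+1$ numbers.

**Lemma 1** (Filtered source). *Under every test channel, $\mathbf e_t\sim\mathcal N(0,Q_t)$ is independent of $(\mathbf z^{t-1},\mathbf y^{t-1})$, and*

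$$
\mathbb E\|\mathbf x_t-\mathbf y_t\|^2=D_t^{\min}+\mathbb E\|\boldsymbol\xi_t-\mathbf y_t\|^2. \tag{4}
$$

*Proof.* We have $\mathbb E\{\boldsymbol\xi_t|\mathbf z^{t-1}\}=\mathbb E\{\mathbf x_t|\mathbf z^{t-1}\}=A_{t-1}\boldsymbol\xi_{t-1}$. So $\mathbf e_t$ is centered and uncorrelated with $\mathbf z^{t-1}$. The two are jointly Gaussian, hence independent.

By (2), $\mathbf y^s$ is conditionally independent of $(\mathbf x^n,\mathbf z^n)$ given $\mathbf z^s$. Taking $s=t-1$ gives the first claim. Taking $s=t$ gives $\mathbb E\{\mathbf x_t-\boldsymbol\xi_t|\mathbf z^t,\mathbf y^t\}=0$, and (4) follows. ∎

The covariance of $\boldsymbol\xi_t$ is therefore $S_t=A_{t-1}S_{t-1}A_{t-1}^{\mathsf T}+Q_t$. Let $V_t$ be its range. Then $\boldsymbol\xi_t\in V_t$ almost surely, and

$$
V_t=A_{t-1}V_{t-1}+\operatorname{range}Q_t .
$$

All determinants and densities at time $t$ are taken on $V_t$. That is, for $M\succeq0$ with range $V_t$, the symbol $|M|$ denotes the product of the nonzero eigenvalues of $M$, and

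$$
\phi_M(u)=|2\pi M|^{-1/2}\exp\big(-\tfrac12u^{\mathsf T}M^\dagger u\big),\qquad u\in V_t,
$$

is the density of $\mathcal N(0,M)$. Both equal $1$ if $V_t=\{0\}$.

**Definition 2** (Covariance schedules). A *schedule* is a sequence $P=(P_0,\dots,P_n)$ of symmetric matrices such that

$$
0\preceq P_t\preceq\Pi_t\triangleq A_{t-1}P_{t-1}A_{t-1}^{\mathsf T}+Q_t\quad\text{for all }t. \tag{5}
$$

By induction, $P_t\preceq\Pi_t\preceq S_t$. A schedule is *regular* if every $P_t$ has range $V_t$, in which case so does $\Pi_t$. The *rate* of a regular schedule is

$$
\Phi(P)\triangleq\frac12\sum_{t=0}^n\log\frac{|\Pi_t|}{|P_t|}. \tag{6}
$$

For other schedules we set $\Phi(P)=+\infty$.

The last convention agrees with (6), because at the first time that $P_t$ is singular on $V_t$, the matrix $\Pi_t$ is still nonsingular there.

For a regular schedule and points $\xi_s,a_s\in V_s$, define

$$
L_t(\xi^t,a^t)\triangleq\prod_{s=0}^t\frac{\phi_{P_s}(\xi_s-a_s)}{\phi_{\Pi_s}(\xi_s-A_{s-1}a_{s-1})}. \tag{7}
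$$

**Lemma 2** (Reweighting the source). *Fix a regular schedule and deterministic points $a_s\in V_s$. Then $\mathbb E\,L_t(\boldsymbol\xi^t,a^t)=1$. Under the law of the source reweighted by $L_t(\boldsymbol\xi^t,a^t)$, we have $\boldsymbol\xi_t\sim\mathcal N(a_t,P_t)$.*

*Proof.* The claim is trivial at $t=-1$, where $L_{-1}=1$. Assume it at $t-1$.

The weight $L_{t-1}$ depends only on $\boldsymbol\xi^{t-1}$. Under this weight, $\mathbf e_t$ therefore keeps its law and remains independent of $\boldsymbol\xi_{t-1}$, so

$$
\boldsymbol\xi_t=A_{t-1}\boldsymbol\xi_{t-1}+\mathbf e_t\sim\mathcal N(A_{t-1}a_{t-1},\Pi_t).
$$

The density of this law is the denominator of the last factor in (7). Multiplying by that factor leaves its numerator, which is the probability density of $\mathcal N(a_t,P_t)$. ∎

## IV. Complete characterization: finite time horizon

**Theorem 1** (Characterization and optimal realization). *For the model (1) and any finite $n$, the following statements hold.*

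**(1)** *For every test channel with $I(\mathbf z^n;\mathbf y^n)<\infty$, there is a regular schedule $P$ such that*

$$
I(\mathbf z^n;\mathbf y^n)\ge\Phi(P),\qquad
\mathbb E\|\boldsymbol\xi_t-\mathbf y_t\|^2\ge\operatorname{trace}(P_t)\quad\text{for all }t. \tag{8}
$$

**(2)** *Let $P$ be a regular schedule, and choose matrices with*

$$
H_t\Pi_t=\Pi_t-P_t,\qquad \Sigma_{\mathbf v_t}=P_tH_t^{\mathsf T}. \tag{9}
$$

*One choice is $H_t=(\Pi_t-P_t)\Pi_t^\dagger$. Then $\Sigma_{\mathbf v_t}$ is a covariance matrix, and equality holds throughout (8) for the test channel*

$$
\mathbf y_t=H_t\boldsymbol\xi_t+(I_p-H_t)A_{t-1}\mathbf y_{t-1}+\mathbf v_t, \tag{10}
$$

*where the $\mathbf v_t\sim\mathcal N(0,\Sigma_{\mathbf v_t})$ are independent of each other and of $(\mathbf x^n,\mathbf z^n)$.*

**(3)** *In (10), the innovation $\mathbf y_t-\mathbb E\{\mathbf y_t|\mathbf y^{t-1}\}$ has covariance $\Pi_t-P_t$. Let $l_t$ be the rank of this matrix, and let the columns of $U_t\in\mathbb R^{p\times l_t}$ be an orthonormal basis of its range. Then (10) is realized through an $l_t$-dimensional output $\mathbf s_t$:*

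$$
\mathbf s_t=U_t^{\mathsf T}H_t(\boldsymbol\xi_t-A_{t-1}\mathbf y_{t-1})+U_t^{\mathsf T}\mathbf v_t,\qquad
\mathbf y_t=A_{t-1}\mathbf y_{t-1}+U_t\mathbf s_t. \tag{11}
$$

**(4)** *The indirect NRDF is*

$$
R(D)=\inf\Big\{\Phi(P):\ P\text{ a schedule},\ \frac1{n+1}\sum_{t=0}^n\operatorname{trace}(P_t)\le D-D^{\min}\Big\}. \tag{12}
$$

*The same value results if one minimizes $\sum_tI(\boldsymbol\xi_t;\mathbf y_t|\mathbf y^{t-1})$ over kernels $\mathbf P(dy_t|y^{t-1},\xi_t)$ under the constraint in (3), with or without requiring joint Gaussianity. If $D>D^{\min}$, the infimum in (12) is attained at a regular schedule, and the corresponding channel (10) is optimal for each of these problems.*

*Proof.* **(1)** Let $\widehat{\boldsymbol\xi}_t\triangleq\mathbb E\{\boldsymbol\xi_t|\mathbf y^t\}$, taken as a $V_t$-valued function of $\mathbf y^t$, and let $P_t\triangleq\operatorname{Cov}(\boldsymbol\xi_t-\widehat{\boldsymbol\xi}_t)$. By Lemma 1, the centered vector

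$$
\boldsymbol\xi_t-A_{t-1}\widehat{\boldsymbol\xi}_{t-1}=A_{t-1}(\boldsymbol\xi_{t-1}-\widehat{\boldsymbol\xi}_{t-1})+\mathbf e_t
$$

has covariance $\Pi_t$. Among all functions of $\mathbf y^t$, the conditional mean minimizes the second-moment matrix of the error. Comparing it with $A_{t-1}\widehat{\boldsymbol\xi}_{t-1}$ gives $P_t\preceq\Pi_t$, so $P$ is a schedule. Comparing it with $\mathbf y_t$ gives the distortion bound in (8).

Since the mutual information is finite, the law of $(\mathbf z^n,\mathbf y^n)$ has a density $\rho$ with respect to the product of its marginals. This forces $P$ to be regular. Indeed, suppose that $P_tc=0$ for some nonzero $c\in V_t$. Then the event $c^{\mathsf T}\boldsymbol\xi_t=c^{\mathsf T}\widehat{\boldsymbol\xi}_t$ has probability one under the joint law. It has probability zero under the product law, because $c^{\mathsf T}\boldsymbol\xi_t$ is a nondegenerate Gaussian variable. This contradicts the existence of $\rho$.

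Now let $L\triangleq L_n(\boldsymbol\xi^n,\widehat{\boldsymbol\xi}^n)$. The logarithm of the $t$-th factor contains two quadratic forms, with means $\operatorname{trace}(P_t^\dagger P_t)$ and $\operatorname{trace}(\Pi_t^\dagger\Pi_t)$. Both equal $\dim V_t$, so they cancel and

$$
\mathbb E\log L=\Phi(P). \tag{13}
$$

Consequently,

$$
\Phi(P)-I(\mathbf z^n;\mathbf y^n)=\mathbb E\log\frac L\rho
\overset{(a)}\le\log\mathbb E\,\frac L\rho
\overset{(b)}\le\log\iint L\;\mathbf P(dz^n)\,\mathbf P(dy^n)
\overset{(c)}=0, \tag{14}
$$

where $(a)$ is Jensen's inequality; $(b)$ holds because $\mathbb E\{L/\rho\}$ is the same integral restricted to $\{\rho>0\}$; and $(c)$ is Lemma 2, since fixing $y^n$ makes the estimates deterministic.

**(2)** Fix $t$. Take independent vectors $\mathbf g\sim\mathcal N(0,\Pi_t-P_t)$ and $\boldsymbol\epsilon\sim\mathcal N(0,P_t)$, and put $\mathbf u=\mathbf g+\boldsymbol\epsilon$. By (9), the residual $\mathbf v=\mathbf g-H_t\mathbf u$ is uncorrelated with $\mathbf u$, hence independent of it. Its covariance is

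$$
\mathbb E\{\mathbf v\mathbf v^{\mathsf T}\}=\mathbb E\{\mathbf g\mathbf v^{\mathsf T}\}=-\mathbb E\{\boldsymbol\epsilon\mathbf v^{\mathsf T}\}=P_tH_t^{\mathsf T}.
$$

Thus $\Sigma_{\mathbf v_t}$ is a covariance matrix, and the law of $\mathbf g$ given $\mathbf u=u$ is $\mathcal N(H_tu,\Sigma_{\mathbf v_t})$. Computing this law by Bayes' rule instead gives

$$
\mathcal N(H_tu,\Sigma_{\mathbf v_t})(dg)=\frac{\phi_{P_t}(u-g)}{\phi_{\Pi_t}(u)}\;\mathcal N(0,\Pi_t-P_t)(dg). \tag{15}
$$

Both sides are weakly continuous in $u$, so (15) holds for every $u\in V_t$.

The kernel of (10) is (15) with $u=\xi_t-A_{t-1}y_{t-1}$ and $g=y_t-A_{t-1}y_{t-1}$. In particular, $\mathbf y_t\in V_t$ by induction. With this substitution, the ratio in (15) is the $t$-th factor of (7) with $a=y$. Multiplying the kernels therefore gives

$$
\mathbf P(dz^t,dy^t)=L_t(\xi^t,y^t)\;\mathbf P(dz^t)\,\mathbf G(dy^t), \tag{16}
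$$

where $\mathbf G$ is the law of the Markov chain with transitions $\mathcal N(A_{t-1}y_{t-1},\Pi_t-P_t)$.

Apply Lemma 2 to (16) for each fixed $y^t$. It shows that $\mathbf y^t$ has law $\mathbf G$, and that $\boldsymbol\xi_t$ given $\mathbf y^t$ has law $\mathcal N(\mathbf y_t,P_t)$.

By the second fact, $\widehat{\boldsymbol\xi}_t=\mathbf y_t$ and the error covariance is $P_t$. So the distortion bound is an equality, and (13) applies to the given schedule. By the first fact, (16) says that $\rho=L$. Hence $I(\mathbf z^n;\mathbf y^n)=\mathbb E\log L=\Phi(P)$.

**(3)** Since $\mathbf y^n$ has law $\mathbf G$, its innovation is $\mathbf y_t-A_{t-1}\mathbf y_{t-1}\sim\mathcal N(0,\Pi_t-P_t)$. This vector lies in the range of $U_t$ almost surely, and $\mathbf s_t$ lists its coordinates.

**(4)** Formula (12) follows from parts (1) and (2) together with (4). For kernels of the form $\mathbf P(dy_t|y^{t-1},\xi_t)$, the chain rule gives

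$$
I(\mathbf z^n;\mathbf y^n)=\sum_{t=0}^nI(\mathbf z^n;\mathbf y_t|\mathbf y^{t-1})=\sum_{t=0}^nI(\boldsymbol\xi_t;\mathbf y_t|\mathbf y^{t-1}).
$$

The other problems in part (4) are thus restrictions of (3) to classes that contain every channel (10), so they have the same value. Attainment is a compactness argument, given in the Appendix. ∎

**Remark 1** (On Theorem 1 and the statement in [9]).

**(1)** In the notation of [9],

$$
P_t=\Sigma^{\boldsymbol\xi}_{t|t},\qquad
\Pi_t=\Sigma^{\boldsymbol\xi}_{t|t-1},\qquad
Q_t=\mathbf k_t^{\mathbf z}\Sigma_{\mathbf I_t^{\mathbf z}}(\mathbf k_t^{\mathbf z})^{\mathsf T},\qquad
\Pi_t-P_t=\Sigma_{\mathbf I_t^{\boldsymbol\xi}}.
$$

The quantity characterized there is the jointly Gaussian problem in part (4). The positive parts $[\,\cdot\,]^+$ in that formula are redundant, because $P_t\preceq\Pi_t$.

**(2)** If every $S_t$ is nonsingular, our determinants are the ordinary ones. If $m<p$, then $\Pi_0$ has rank at most $m$ and the ordinary ratio at $t=0$ is $0/0$. Taking determinants on $V_t$ gives the formula a meaning in this case.

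**(3)** When the innovation has rank $l<p$, the reduced output is written in [9] as $\mathbf y_t\in\mathbb R^l$. Part (3) makes this precise. The $l$-dimensional signal is $\mathbf s_t$, while the reproduction stays in $\mathbb R^p$, where it is compared with $\mathbf x_t$.

**(4)** At $D=D^{\min}$, the only feasible schedule is $P=0$, and the value is $+\infty$ unless every $V_t$ is zero. In either case the value is attained by $\mathbf y_t=\boldsymbol\xi_t$, which is (9)–(10) with $H_t=I_p$.

**(5)** Parts (1) and (2) control the distortion at each time separately. They therefore also solve the problem with pointwise constraints $\mathbb E\|\mathbf x_t-\mathbf y_t\|^2\le D_t$. The constraint in (12) then becomes $\operatorname{trace}(P_t)\le D_t-D_t^{\min}$ for all $t$.

**Remark 2** (Connection to [6]). Suppose that every $Q_t$ is nonsingular. Then $L_n(\xi^n,a^n)$ times the density of $\boldsymbol\xi^n$ equals

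$$
\phi_{P_n}(\xi_n-a_n)\prod_{t=0}^{n-1}\frac{\phi_{P_t}(\xi_t-a_t)\,\phi_{Q_{t+1}}(\xi_{t+1}-A_t\xi_t)}{\phi_{\Pi_{t+1}}(\xi_{t+1}-A_ta_t)} .
$$

Each fraction is a Gaussian conditional density of $\xi_t$ given $\xi_{t+1}$. In this case, (14) does the work of the maximum-entropy bounds on $h(\boldsymbol\xi_n|\mathbf y^n)$ and $h(\boldsymbol\xi_t|\boldsymbol\xi_{t+1},\mathbf y^t)$ in the method of [6]. The form (7) contains no noise density, which is why singular $Q_t$ need no separate argument.

## V. Conclusions

The finite-horizon indirect NRDF of the model (1) under MSE distortion follows from the reweighting property of the ratio (7). For a test channel of finite rate, the expected logarithm of this ratio is a lower bound on the mutual information. For the channel (10), its logarithm is the information density, so the bound is attained. The semidefinite programs, algorithms and infinite-horizon results of [9] are separate statements and are not treated here.

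## Appendix: Attainment in (12)

Let $D>D^{\min}$. For small $\delta\in(0,1]$, the choice $P_t=\delta S_t$ is a feasible regular schedule, so the infimum is finite. The feasible schedules form a closed set, which is bounded because $0\preceq P_t\preceq S_t$. Hence some minimizing sequence of regular schedules converges to a feasible schedule $P^*$.

Suppose that $P^*$ is not regular, and let $t$ be the first time at which $P_t^*$ is singular on $V_t$. Then $\Pi_t^*$ has range $A_{t-1}V_{t-1}+\operatorname{range}Q_t=V_t$. Along the sequence, the $t$-th summand of (6) therefore tends to $+\infty$, while the other summands are nonnegative. This is impossible for a minimizing sequence. So $P^*$ is regular, and it attains the infimum by continuity of (6). ∎
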